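# Identifying the optimal steering of a linear stochastic system between polytopes from a single snapshot

Claude

*Autonomous unpublished manuscript*

**Abstract.** A known controllable linear system, with noise entering through its input channels, is steered with minimum energy between two distributions. We ask how much of this evolution, a Schrödinger bridge, is determined by the distribution of the state at one known intermediate time. A Gaussian snapshot forces the whole bridge to be Gaussian, but leaves a matrix interval of possibilities. The answer is very different in dimension at least two when the end-point densities are smooth and strictly positive on closed simple polytopes. Suppose that, after two explicit linear maps, no edge of one polytope is parallel to an edge of the other. Then the snapshot determines both densities and the feedback law, among all bridges that start and end in these polytopes. For inertial particles steered between coordinate boxes this holds at every intermediate time, whereas for Brownian particles uniqueness can fail. If the polytopes are in general position, they need not be known: up to translations, the only other bridges with the same snapshot are a mirror image and two bridges that are pinned at one end.

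## I. Introduction

Many experiments on populations of particles record distributions and not trajectories. Imaging a cloud of cold atoms typically disperses it, and sequencing a cell destroys it. One is left with snapshots, from which the motion has to be inferred [1]–[3]. A standard model for this motion is the Schrödinger bridge, which is both the most likely and the least costly random evolution between two marginals [4]–[6].

Chen, Georgiou and Pavon [7] constructed the bridge explicitly for linear, possibly degenerate, diffusions with Gaussian marginals. In their solution the state covariance satisfies
$$\Sigma(t)^{-1}=P(t)^{-1}+Q(t)^{-1},$$
where $P$ and $Q$ solve two Lyapunov equations and $Q$ alone specifies the feedback. A cross-section of one of their covariance tubes reveals the sum but not the two terms. For general marginals the density at time $t$ is likewise a product of two unknown functions. It is therefore natural to expect that two snapshots are needed, and methods of inference based on bridges use at least two [2], [3].

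The purpose of this paper is to show that one snapshot can be enough. We work in dimension $n\ge2$, with marginals that have smooth, strictly positive densities on closed simple polytopes. Under a condition on the directions of the edges, no other bridge between the same polytopes has the same snapshot (Theorem 7). For polytopes in general position, we list all the bridges that have this snapshot (Theorem 12). Both results hold for every pair of such densities, and neither requires any regularity of the competing bridge.

We reduce the problem to finding all factorizations of a measure as a convolution. This subject goes back to Cramér [8], [9], whose theorem settles the Gaussian case. In imaging it is called blind deconvolution. There, Lane and Bates [10] proposed to separate the factors by following the sheets of the complex zero set of the transform, and Hayes and McClellan [11] showed that almost all polynomials in several variables are irreducible. Statements about generic discrete arrays do not, however, decide the matter for a given pair of densities. The closest result that we know for given objects is due to Bianchi [12]: with a few exceptions, two convex polygons are determined by the convolution of their indicator functions. Here the densities are unknown, the dimension is any $n\geq 2$, and the competing factors are arbitrary measures.

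We borrow the idea of following sheets from [10]. The use of corners to exclude complex zeros comes from work on the Pompeiu problem [13], and our vertex expansion is an asymptotic form of Brion's formula [14].

Section II formulates the problem, carries out the reduction and treats Gaussian snapshots. Section III proves uniqueness when the polytopes are given, and Section IV recovers the polytopes. Section V applies the results to inertial particles and shows how uniqueness fails when hypotheses are dropped.

## II. Problem formulation and reduction to a factorization problem

Consider the system
$$dx=A(s)x\,ds+B(s)u\,ds+B(s)\,dw,\qquad 0\le s\le T,$$
in $\mathbb R^n$, with $A,B$ continuous and state-transition matrix $\Phi$. We assume that the Gramian
$$M(s_1,s_0)=\int_{s_0}^{s_1}\Phi(s_1,s)B(s)B(s)'\Phi(s_1,s)'\,ds$$
is nonsingular whenever $s_0<s_1$. The transition density $p(s_0,x;s_1,\cdot)$ of the uncontrolled process is then Gaussian, with mean $\Phi(s_1,s_0)x$ and covariance $M(s_1,s_0)$.

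A *bridge* is a process whose end-point law has the form
$$\pi(dx,dy)=p(0,x;T,y)\,\nu_0(dx)\,\nu_T(dy)\tag{1}$$
for nonnegative $\sigma$-finite measures $\nu_0,\nu_T$, and which, given its end points, is distributed as the pinned uncontrolled process. Minimum-energy steering has this form [6], [7], [15], with feedback
$$u=B(s)'\nabla\log\varphi(s,x),\qquad \varphi(s,x)=\int p(s,x;T,y)\,\nu_T(dy).$$
Any two compactly supported marginals are joined by exactly one bridge [4], [5].

Fix $t\in(0,T)$. We call the law of $x(t)$ the *snapshot* of the bridge.

**Problem 1.** *Given the system, the times $t$ and $T$, and the snapshot of a bridge, determine all bridges with that snapshot.*

Introduce the invertible matrices
$$L_0=M(t,0)^{-1}\Phi(t,0),\qquad L_T=\Phi(T,t)'M(T,t)^{-1},$$
and let $S^{-1}=M(t,0)^{-1}+L_T\Phi(T,t)$. Expanding the exponents gives
$$p(0,x;t,z)\,p(t,z;T,y)=p(0,x;t,0)\,p(t,0;T,y)\,e^{-\frac12z'S^{-1}z+z\cdot(L_0x+L_Ty)}.\tag{2}$$
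Let $\alpha$ be the image of $p(0,x;t,0)\nu_0(dx)$ under $L_0$, and $\beta$ the image of $p(t,0;T,y)\nu_T(dy)$ under $L_T$. Write
$$\hat\alpha(\xi)=\int e^{\xi\cdot x}\alpha(dx),$$
where the dot product is bilinear on $\mathbb C^n$.

Divided by $p(0,x;T,y)$, the left side of (2) is the density at time $t$ of the pinned process. Hence the snapshot has density
$$\rho_t(z)=e^{-\frac12z'S^{-1}z}\,\hat\alpha(z)\hat\beta(z).\tag{3}$$
It is a mixture of Gaussian densities with covariance $S$, so it is finite and continuous. Thus $\hat\alpha$ and $\hat\beta$ are finite on $\mathbb R^n$, and therefore entire.

Conversely, any nonnegative measures $\alpha_1,\beta_1$ with $\alpha_1*\beta_1=\alpha*\beta$ define a measure of the form (1). By the Chapman–Kolmogorov identity its mass is $\int\rho_t=1$. Since the transform determines the measure, we have proved the following.

**Proposition 2.** *The bridges with snapshot (3) correspond bijectively to the factorizations $\alpha_1*\beta_1=\alpha*\beta$ into nonnegative measures, where $(\alpha_1,\beta_1)$ is identified with $(c\alpha_1,\beta_1/c)$ for $c>0$.*

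Some factorizations are always present. Integrating (2) in $z$ shows that the law of $(U,V)=(L_0x(0),L_Tx(T))$ is proportional to
$$e^{\frac12(x+y)'S(x+y)}\,\alpha(dx)\,\beta(dy).\tag{4}$$
Consequently, for $c\in\mathbb R^n$, each of the pairs
$$(U+c,\,V-c),\quad (V+c,\,U-c),\quad (c,\,U+V-c),\quad (U+V+c,\,-c)\tag{5}$$
specifies the end points of a bridge with the same snapshot. We call these the *companions* of the bridge. The first is a translate and the second a mirror image. The last two are pinned at one end.

**Corollary 3.** *Suppose that the snapshot is Gaussian with covariance $\Sigma$. Then the bridge is a Gaussian process, possibly with singular end-point covariances, and its feedback is affine. Up to translation, the bridges with this snapshot are parametrized by the symmetric matrices $\Gamma$ with $0\le\Gamma\le S^{-1}-\Sigma^{-1}$.*

*Proof.* By (3), $\alpha*\beta$ is a multiple of a Gaussian law with covariance $S^{-1}-\Sigma^{-1}$. Cramér's theorem [8] states that every convolution factor of a Gaussian law is Gaussian, possibly degenerate. Hence (4) is Gaussian and $\log\varphi$ is quadratic. Take $\Gamma$ to be the covariance of $\beta$ and apply Proposition 2. ∎

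In the notation of [7], $Q(t)^{-1}=L_T\Phi(T,t)-\Gamma$. Thus the freedom to split $\Sigma(t)^{-1}$ accounts for all the ambiguity in a Gaussian snapshot, apart from translation.

## III. Uniqueness of the bridge between given polytopes

An $n$-dimensional convex polytope is *simple* if exactly $n$ facets meet at each vertex. Polygons, boxes and simplices are simple. In this section and the next we make the following assumption.

**(A)** *$n\ge2$, and the end-point marginals are carried by closed simple polytopes $K_0,K_T$, on which their densities are strictly positive and are restrictions of $C^\infty$ functions.*

The measures $\nu_0,\nu_T$ are then finite and carried by $K_0,K_T$. Each differs from the corresponding marginal by a smooth positive factor. Hence $\alpha$ and $\beta$ have smooth, strictly positive densities, denoted by the same letters, on
$$X=L_0K_0,\qquad Y=L_TK_T.$$

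For a competing factorization $\alpha_1*\beta_1=\alpha*\beta$, let $X_1,Y_1$ be the convex hulls of the supports. Since the measures are nonnegative, these sets are compact and
$$X_1+Y_1=X+Y.\tag{6}$$
We write $F_K(a)$ for the face of $K$ on which $a\cdot x$ is maximal.

We first describe $\hat\beta$ at infinity. The same description applies to $\hat\alpha$. For a vertex $v$ of $Y$, let $O_v\subset\mathbb R^n$ be the open set where the inequalities of all facets not containing $v$ hold strictly. These sets cover $Y$, and $O_v$ misses every face that does not contain $v$. Choose $\chi_v\in C_c^\infty(O_v)$ with $\sum_v\chi_v=1$ on $Y$. Then
$$\hat\beta=\sum_vI_v,\qquad I_v(\xi)=\int_Y\chi_v(x)\beta(x)e^{\xi\cdot x}dx.$$
Let $f_1,\dots,f_n$ point along the edges leaving $v$, and put
$$J=|\det(f_1,\dots,f_n)|,\qquad \lambda_k=-\xi\cdot f_k,\qquad E=\max_{x\in Y}|e^{\xi\cdot x}|.$$

When considering an edge $[v,v^*]$, we take $f_1=e:=v^*-v$. The edges leaving $v^*$ then have directions $-e$ and $f_k^*\in f_k+\mathbb Re$ for $k\ge2$. We set
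$$\zeta=\xi\cdot e,\qquad \lambda_k^*=-\xi\cdot f_k^*,\qquad b(\zeta)=\int_0^1\beta(v+ye)\exp(\zeta y)\,dy.$$

**Lemma 4.**

*i) If $\Lambda=\min_k|\lambda_k|\ge1$, then*
$$I_v=\frac{J}{\lambda_1\cdots\lambda_n}\Big[e^{\xi\cdot v}\big(\beta(v)+O(\Lambda^{-1})\big)+O(\Lambda^{-2}E)\Big].\tag{7}$$

*ii) If $\zeta$ stays bounded and $|\lambda_k|\asymp r\to\infty$ for $k\geq2$, then*
$$I_v+I_{v^*}=\frac{J}{\lambda_2\cdots\lambda_n}\Big[e^{\xi\cdot v}\big(b(\zeta)+O(r^{-1})\big)+O(r^{-2}E)\Big].\tag{8}$$

*iii) The large zeros of $b$ are simple. They approach, one each, the points $\log(\beta(v)/\beta(v^*))+2\pi ij$ as $|j|\to\infty$.*

*Proof.* In the coordinates $x=v+\sum y_kf_k$, the integral $I_v$ extends over the positive orthant and has a smooth, compactly supported amplitude. For such an amplitude $g$ in one variable,
$$\lambda\int_0^\infty e^{-\lambda y}g\,dy=g(0)+\frac{g'(0)}\lambda+\frac1{\lambda^2}\Big(g''(0)+\int_0^\infty e^{-\lambda y}g'''\,dy\Big).$$
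Applying this in each variable, and using $\chi_v(v)=1$, gives (7).

For (8), apply it in $y_2,\dots,y_n$ only, at both vertices. The two results combine because $\lambda_k^*=\lambda_k+O(1)$ and $\chi_v+\chi_{v^*}=1$ on the edge.

Finally, two integrations by parts give
$$\zeta b(\zeta)=\beta(v^*)e^\zeta-\beta(v)+O\big((1+|e^\zeta|)/|\zeta|\big),$$
and iii) follows from Rouché's theorem. ∎

We say that $\xi$ *escapes in the direction* $a\in\mathbb R^n$ if, for a parameter $r\to\infty$, we have $|\xi|=O(r)$ and $\operatorname{Re}\xi/r\to a$. In that case there is $c>0$ with $I_w=O(e^{-cr}E)$ for every vertex $w\notin F_Y(a)$. If $F_Y(a)=\{v\}$, then (7) gives
$$\hat\beta(\xi)\sim\frac{J\beta(v)e^{\xi\cdot v}}{\lambda_1\cdots\lambda_n}\ne0.\tag{9}$$
Thus zeros cannot escape in a direction that exposes a vertex.

No such expansion is available for a competing factor. The next lemma uses its positivity instead.

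**Lemma 5.** *Let $\alpha_1*\beta_1=\alpha*\beta$ with $X_1=X$. If $F_X(a)$ is a vertex and $F_Y(a)$ is an edge, then no sequence of zeros of $\hat\alpha_1$ escapes in the direction $a$.*

*Proof.* Let $F_Y(a)=[v,v^*]$, and choose a real vector $d$ with $d\cdot e=1$. Suppose that zeros $\xi_j$ of $\hat\alpha_1$ escape in the direction $a$, with parameters $r_j$. Consider the points
$$\xi=\xi_j+sa+\tau d,\qquad s\ge0,$$
with $\tau$ in a fixed bounded subset of $\mathbb C$. As $j\to\infty$, they escape in the direction $a$ with $r=r_j+s$, uniformly in $s$ and $\tau$. By (9) applied to $X$, $\hat\alpha$ does not vanish at these points for large $j$. Any zero of $\hat\alpha_1$ among them is therefore a zero of $\hat\beta$.

We claim that, for large $j$, there are circles $C_s$ in the $\tau$-plane on which $\hat\beta(\xi)\ne0$, which are bounded and vary continuously with $s\ge0$, and such that $C_0$ is centered at $0$. Put $\zeta_j=\xi_j\cdot e$, so that $\zeta=\zeta_j+\tau$. After passing to a subsequence, there are two cases.

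Suppose first that $\zeta_j\to\zeta_\infty\in\mathbb C$. By (8), $\hat\beta(\xi)$ is a nonzero multiple of $b(\zeta_\infty+\tau)+o(1)$. We take for $C_s$ a fixed circle about $0$ that avoids the zeros of $b(\zeta_\infty+\cdot)$.

Suppose next that $|\zeta_j|\to\infty$. By (7) at $v$ and $v^*$, $\hat\beta(\xi)$ is a nonzero multiple of
$$e^{\zeta}-e^{\ell(\xi)}+o(1+|e^\zeta|),\tag{10}$$
where
$$\ell(\xi)=\log\frac{\beta(v)}{\beta(v^*)}+\sum_{k\ge2}(\log\lambda_k^*-\log\lambda_k).$$
For $k\ge2$, the numbers $\lambda_k,\lambda_k^*$ have positive real parts, and both their real parts and their moduli are comparable to $r$. With principal logarithms, $\ell$ is therefore continuous and bounded, and its dependence on $\tau$ is $O(1/r)$.

Since $\hat\beta(\xi_j)=0$, formula (10) gives $e^{\zeta_j}=e^{\ell(\xi_j)}(1+o(1))$. Put $c(s)=\ell(\xi_j+sa)-\ell(\xi_j)$. Then (10) equals
$$e^{\ell(\xi_j)}\big(e^\tau-e^{c(s)}+o(1)\big),$$
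and we take $C_s=\{|\tau-c(s)|=1\}$. This proves the claim.

Now fix a large $j$. By the argument principle, the number of zeros of $\tau\mapsto\hat\alpha_1(\xi_j+sa+\tau d)$ inside $C_s$ is independent of $s$. At $s=0$ it is at least one.

On the other hand, as $s\to\infty$ the probability measures $e^{sa\cdot x}\alpha_1(dx)/\hat\alpha_1(sa)$ converge to the point mass at the vertex $x_a=F_X(a)$. Hence
$$\frac{\hat\alpha_1(\xi_j+sa+\tau d)}{\hat\alpha_1(sa)}\longrightarrow e^{(\xi_j+\tau d)\cdot x_a}$$
locally uniformly in $\tau$. For large $s$ there are no zeros inside $C_s$, a contradiction. ∎

We can now prove the main technical result of this section.

**Proposition 6.** *Suppose that no edge of $X$ is parallel to an edge of $Y$. If $\alpha_1*\beta_1=\alpha*\beta$ with $X_1=X$ and $Y_1=Y$, then $\alpha_1=c\alpha$ and $\beta_1=\beta/c$ for some $c>0$.*

*Proof.* Suppose that common zeros of $\hat\alpha_1$ and $\hat\beta$ escape in a direction $a$. By (9) and Lemma 5, either $\dim F_Y(a)\ge2$, or both $F_X(a)$ and $F_Y(a)$ contain an edge. In either case $a$ is orthogonal to two nonparallel edges. All such directions lie in a finite union $W$ of subspaces of codimension two. Choose a real two-dimensional subspace $N$ with $N\cap W=\{0\}$.

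Assume that the common zero set has an irreducible component of dimension $n-1$, and let $\xi_0$ be a point of it. Its intersection with the complex plane $\xi_0+N+iN$ has an irreducible component $\mathcal C$ of positive dimension. Such a set is unbounded, and holomorphic functions on it obey the maximum principle [16].

As $\xi\to\infty$ on $\mathcal C$, every limit point of $\operatorname{Re}\xi/|\xi|$ belongs to $N\cap W$ and is therefore zero. It follows that
$$|e^{\xi\cdot\xi}|=e^{|\operatorname{Re}\xi|^2-|\operatorname{Im}\xi|^2}\longrightarrow0\quad\text{on }\mathcal C.$$
This positive function attains its maximum on $\mathcal C$ without being constant, which is impossible. Thus the common zeros of $\hat\alpha_1$ and $\hat\beta$ have codimension at least two.

The function
$$h=\hat\alpha/\hat\alpha_1=\hat\beta_1/\hat\beta$$
is holomorphic outside that set, and so extends to an entire function [16]. Exchanging the roles of the two factors shows that $1/h$ is entire as well.

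For real $a$, the functions $z\mapsto\hat\alpha(za)$ and $z\mapsto\hat\alpha_1(za)$ are thus of exponential type and have the same zeros. By Hadamard's theorem, $h(za)=h(0)e^{\gamma z}$, and $\gamma$ is real by positivity. Since $X_1=X$, the logarithms of both functions equal $z\max_{x\in X}a\cdot x+o(z)$ as $z\to+\infty$. Hence $\gamma=0$, and $h$ is constant. ∎

**Theorem 7.** *Assume (A), and suppose that no edge of $L_0K_0$ is parallel to an edge of $L_TK_T$. Then no other bridge with end-point marginals carried by $K_0$ and $K_T$ has the same snapshot.*

*Proof.* For such a bridge, $X_1\subset X$ and $Y_1\subset Y$. Comparing support functions in (6) gives $X_1=X$ and $Y_1=Y$. Now apply Propositions 2 and 6. ∎

Because the competing bridges need no regularity, they form a compact family. This has a statistical consequence.

**Corollary 8.** *Under the hypotheses of Theorem 7, consider bridges with marginals carried by $K_0,K_T$ whose snapshots converge weakly to $\rho_t$. Their end-point laws converge weakly to $\pi$, and their feedback laws converge to that of $\pi$ locally uniformly on $[0,T)\times\mathbb R^n$.*

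*Proof.* Parametrize these bridges by $\nu_0,\nu_T$ normalized to probability measures on $K_0,K_T$. The parameter set is weakly compact. The end-point law, the snapshot and the feedback depend continuously on the parameters. By Theorem 7, the true pair is the only possible limit point. ∎

In particular, suppose that independent samples of $x(t)$ are available, and select a bridge between $K_0$ and $K_T$ whose snapshot is closest to their empirical law in the bounded-Lipschitz metric. This gives a consistent estimate of both marginals and of the control law.

## IV. Recovery of the end-point regions

We now remove all restrictions on the competing bridge. If no edge of $X$ is parallel to an edge of $Y$, each edge of $X+Y$ is a translate of an edge of exactly one of them. We say that it is *of type $X$* or *of type $Y$*.

**Definition 9.** The polytopes $X,Y$ are *in general position* if the following hold.

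- **(G1)** Among all the edges of $X$ and $Y$, no two are parallel.
- **(G2)** Orient the edges of any two-dimensional face of $X+Y$ cyclically. Every subset of these vectors with sum zero contains all or none of those of type $X$, and all or none of those of type $Y$.

**Remark 10.** For two simplices, (G1) implies (G2). Indeed, a proper nonempty subset of the oriented edges of a segment or a triangle sums to an edge vector, up to sign.

For arbitrary simple polytopes, both conditions hold after almost every small perturbation of the facet hyperplanes. For $n=2$, each violation is a nontrivial algebraic condition on the vertices. For $n\ge3$, suppose that any $n$ of the facet normals are independent. Then each edge is orthogonal only to the normals of its own $n-1$ facets. This gives (G1). It also shows that each two-dimensional face of $X+Y$ is either a parallelogram, for which (G2) is clear, or a translate of a face of $X$ or $Y$, to which the planar argument applies.

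The essential point is that a factorization cannot divide an edge between the two factors.

**Lemma 11.** *Assume (A) and (G1), and let $\alpha_1*\beta_1=\alpha*\beta$. If $F_{X+Y}(a)$ is an edge, then one of $F_{X_1}(a)$ and $F_{Y_1}(a)$ is a point.*

*Proof.* By symmetry and translation we may assume that $F_X(a)=\{x_a\}$ and $F_Y(a)=[0,e]$. The faces in question do not change as $a$ varies in the relative interior of the normal cone of the edge of $X+Y$. By (G1), we may therefore assume that $a$ is orthogonal to no other edge of $Y$. Then $a\cdot x$ attains its minimum $-H<0$ over $Y$ at a single vertex $w$. Choose a real $d$ with $d\cdot e=1$.

Apply (8) to the edge and (7) to the remaining vertices. For a suitable constant $c\neq0$, the function $G(z,\zeta)=c\,z^{n-1}\hat\beta(za+\zeta d)$ satisfies
$$G(z,\zeta)=b(\zeta)+\frac1z\sum_{v\ne0,e}c_v\,e^{za\cdot v+\zeta d\cdot v}+O\big(|z|^{-1}+|z|^{-2}e^{-H\operatorname{Re}z}\big)\tag{11}$$
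as $|z|\to\infty$, uniformly for bounded $\zeta$. All the constants $c_v$ are nonzero. Let
$$\mathcal R=\{(z,\zeta):z\ne0,\ G=0,\ \nabla G\ne0\}.$$
This is a Riemann surface, possibly disconnected.

*Step 1: each simple zero of $b$ gives a branch of $\mathcal R$.* On the set
$$D_\kappa=\{z:\ |z|\ge\kappa,\ e^{-H\operatorname{Re}z}\le|z|/\kappa\},$$
formula (11) reads $G=b(\zeta)+O(1/\kappa)$. Let $\zeta_k$ be a simple zero of $b$, and take a closed disc about it containing no other zero. For large $\kappa$ and every $z\in D_\kappa$, Rouché's theorem gives exactly one zero $\zeta_k(z)$ of $G(z,\cdot)$ in this disc. It is simple and continuous in $z$, and $\zeta_k(r)\to\zeta_k$ as $r\to+\infty$. We call the curve $(r,\zeta_k(r))$, for large real $r$, the *$k$th branch*.

*Step 2: all the branches lie in one component of $\mathcal R$.* Fix two simple zeros $\zeta_1,\zeta_2$, and a value of $\kappa$ that serves for both. The equation $ze^{Hz}=1$ has a sequence of solutions $z_j\to\infty$. They satisfy
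$$\operatorname{Re}z_j=-H^{-1}\log|z_j|,\qquad |\operatorname{Im}z_j|\sim|z_j|.$$
Near these points, the edge term in (11) balances the term of the opposite vertex $w$, and all other terms tend to zero. Thus
$$G(z_j+\tau,\zeta)\longrightarrow G_\infty(\tau,\zeta):=b(\zeta)+c_we^{-H\tau+\zeta d\cdot w}$$
locally uniformly on $\mathbb C^2$.

The curve $G_\infty=0$ is a covering of the connected set $\{\zeta:b(\zeta)\ne0\}$. Its fibers are the orbits of $\tau\mapsto\tau+2\pi i/H$. A loop about a simple zero of $b$ induces this shift or its inverse, so the curve is connected. Moreover $\partial_\tau G_\infty\ne0$ on it, and $\operatorname{Re}\tau\to+\infty$ as $\zeta$ approaches a zero of $b$.

Choose a path on this curve whose two ends have $\zeta$-coordinates inside the two discs of Step 1, so close to $\zeta_1,\zeta_2$ that $e^{-H\operatorname{Re}\tau}<1/(2\kappa)$ at both ends. For large $j$, Rouché's theorem in $\tau$ perturbs it to a path $(z_j+\tau,\zeta)$ in $\mathcal R$ with the same $\zeta$-coordinates.

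At either end of the new path we have $e^{-H\operatorname{Re}z}\le|\operatorname{Im}z|/\kappa$ and $|\operatorname{Im}z|\geq\kappa$. Hence the horizontal half-line to the right of $z$ lies in $D_\kappa$. It meets the half-plane $\operatorname{Re}z\ge\kappa$, which also lies in $D_\kappa$. Following $\zeta_1(z)$ and $\zeta_2(z)$ along these sets joins the two ends to the two branches.

*Step 3: one factor receives the whole edge.* The product $\hat\alpha_1\hat\beta_1$, evaluated at $za+\zeta d$, vanishes on $\mathcal R$. By the identity theorem, one of the factors vanishes on the entire component found in Step 2. Say it is $\hat\beta_1$; the other case is identical.

Along a sequence $r\to\infty$, the normalized measures $e^{ra\cdot x}\alpha_1$ and $e^{ra\cdot x}\beta_1$ converge to probability measures on $F_{X_1}(a)$ and $F_{Y_1}(a)$. By (6), these faces are points or segments parallel to $e$. Let $\sigma,\sigma^*$ be the images of the two limits under $x\mapsto d\cdot x$. They are carried by the images of the faces, which are intervals whose lengths add up to one. By (11),
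$$\hat\sigma(\zeta)\,\hat\sigma^*(\zeta)=e^{\zeta d\cdot x_a}\,b(\zeta)/b(0).$$

Passing to the limit along the branches shows that $\hat\sigma^*$ vanishes at every simple zero of $b$. By Lemma 4 iii), $\hat\sigma$ has only finitely many zeros. It is therefore an exponential times a polynomial. Since it is bounded on the imaginary axis, $\sigma$ is a point mass. The support of $\sigma^*$ then has length one, so $F_{X_1}(a)$ is a point. ∎

This yields the complete solution of Problem 1 for the present class of bridges.

**Theorem 12.** *Assume (A), and let $L_0K_0$ and $L_TK_T$ be in general position. Then the bridges with the same snapshot are exactly the companions (5).*

*Proof.* Let $\alpha_1*\beta_1=\alpha*\beta$. By (6), each vertex of $X+Y$ is uniquely a sum $x_1+y_1$ of points of $X_1$ and $Y_1$, and $X_1$ is the convex hull of the points $x_1$ so obtained. By Lemma 11, on traversing an edge of $X+Y$ the point $x_1$ either moves by the whole edge vector or stays fixed. Mark the edges along which it moves.

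The marked edges of a two-dimensional face sum to zero. By (G2), two edges of type $X$ on a common such face are both marked or both unmarked.

Any two edges of type $X$ are linked by a chain of such pairs. To see this, note that the normal fan of $X+Y$ subdivides the normal cones of the edges of $X$. The $(n-1)$-dimensional cells correspond to the edges of type $X$, and cells that share an $(n-2)$-dimensional cell correspond to edges on a common two-dimensional face. The cells within one cone are linked in this way because the cone is convex. Adjacent edges of the simple polytope $X$ lie on a common two-dimensional face, so their cones meet in dimension $n-2$. Finally, the graph of $X$ is connected.

Thus all or none of the edges of type $X$ are marked, and likewise for type $Y$. Since the graph of $X+Y$ is connected, $X_1$ is a translate of $X$, of $Y$, of a point, or of $X+Y$.

In the first case, translate the two factors oppositely so that $X_1=X$. Then $Y_1=Y$ by (6), and Proposition 6 applies. The second case reduces to the first on exchanging $\alpha_1$ and $\beta_1$. In the last two cases one factor is a point mass. These are the four families in (5). ∎

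Hence, if it is known only that neither marginal is a point mass, the snapshot determines the bridge up to translation and mirror image.

Parallel edges within one polytope, which Theorem 7 permits, cannot simply be allowed here. In the plane, let $\alpha$ and $\beta$ each be a convolution of uniform measures on two segments, with four distinct directions in all. The four segments can then be regrouped.

## V. Illustrative examples

### A. Inertial particles

Consider the model $dx=v\,ds$, $dv=u\,ds+dw$, studied in [7]. With $\theta=T-t$,
$$L_0=\begin{bmatrix}12/t^3&6/t^2\\-6/t^2&-2/t\end{bmatrix},\qquad L_T=\begin{bmatrix}12/\theta^3&-6/\theta^2\\6/\theta^2&-2/\theta\end{bmatrix}.$$

Suppose that $K_0$ and $K_T$ are boxes, given by bounds on position and velocity. The edges of $X$ have slopes $-t/2$ and $-t/3$, while those of $Y$ have slopes $\theta/2$ and $\theta/3$. Theorem 7 therefore applies at *every* $t\in(0,T)$. The same holds for particles in several space dimensions, since the two matrices act separately on each position–velocity pair.

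Now let $K_0,K_T$ be arbitrary convex polygons. Edge vectors $(c_1,c_2)$ of $K_0$ and $(d_1,d_2)$ of $K_T$ acquire the slopes
$$-\frac{t(3c_1+tc_2)}{6c_1+3tc_2}\qquad\text{and}\qquad\frac{\theta(3d_1-\theta d_2)}{6d_1-3\theta d_2}.$$
These rational functions of $t$ vanish at $0$ and at $T$, respectively. If they were identical, we would have $3c_1=-Tc_2$ and $3d_1=Td_2$. Their poles would then lie at $2T/3$ and $T/3$, a contradiction.

Thus, for any two convex polygons, Theorem 7 applies at all but finitely many times. For any two triangles, Theorem 12 does too, by Remark 10.

### B. Brownian particles, rounded regions and vanishing densities

The following construction produces bridges that a snapshot cannot distinguish. Let $\mathcal D$ be a differential operator with constant coefficients, and let $g_X,g_Y$ be supported on $X,Y$. Then
$$\big[(\lambda+\mathcal D)g_X\big]*\big[(\mu+\mathcal D)g_Y\big]=\big[(\mu+\mathcal D)g_X\big]*\big[(\lambda+\mathcal D)g_Y\big].$$
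In each case below, all four factors are nonnegative densities for large $\lambda\ne\mu$. After normalization, we obtain two different bridges between the same regions with the same snapshot.

*Brownian particles between boxes.* For $A=0$ and $B=I$, the maps $L_0,L_T$ are scalar, so coordinate boxes remain coordinate boxes. Take $\mathcal D=\partial_1^2$. On a box whose first side is $[a_1,a_2]$, let $g=(x_1-a_1)^2(a_2-x_1)^2$. The resulting densities are smooth and strictly positive on the closed boxes. The uniqueness found above for boxes is therefore an effect of inertia.

*Regions with smooth boundary.* Take $\mathcal D=\Delta$ and $g=f^2$ on the region, where $f$ is smooth, positive inside, and vanishes on the boundary with nonzero gradient. Then
$$(\lambda+\Delta)g=\lambda f^2+2f\Delta f+2|\nabla f|^2$$
is strictly positive on the closed region for large $\lambda$. Hence the analogue of Theorem 7 for two smoothly bounded regions is false for every system.

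*Densities that vanish on the boundary.* On a polytope $\{\ell_i\ge0\}$, take $\mathcal D=\Delta$ and $g=\prod_i\ell_i^k$. Then
$$\frac{\Delta g}{g}=k^2\Big|\sum_i\frac{\nabla\ell_i}{\ell_i}\Big|^2-k\sum_i\frac{|\nabla\ell_i|^2}{\ell_i^2}.$$
Pairing the first sum with $x^\circ-x$, for a fixed interior point $x^\circ$, bounds its norm below by $c\sum_i\ell_i^{-1}-C$. Thus $\Delta g/g$ is bounded below for large $k$, and the construction applies. Positivity in the interior alone is not enough in (A).

### C. Scalar systems

For $n=1$, *every* bridge with smooth, strictly positive densities on two closed intervals shares its snapshot with infinitely many others between the same intervals. The argument adapts the zero flipping used in phase retrieval [17].

By the calculation in Lemma 4 iii), there are arbitrarily large zeros $z$ of $\hat\alpha$ and $w\ne z$ of $\hat\beta$, with bounded real parts and with $z-w$ bounded. Set
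$$R(\xi)=\frac{(\xi-w)(\xi-\bar w)}{(\xi-z)(\xi-\bar z)}=1+\frac{c}{\xi-z}+\frac{\bar c}{\xi-\bar z},\qquad c=O(1).$$
The quotient $\hat\alpha(\xi)/(\xi-z)$ is the transform of
$$q(x)=-\int_{\min X}^xe^{z(y-x)}\alpha(y)\,dy,\qquad x\in X,$$
and integration by parts gives $q=O(1/|z|)$.

For large $z$, therefore, $R\hat\alpha$ is the transform of the smooth positive density $\alpha+2\operatorname{Re}(cq)$. In the same way, $\hat\beta/R$ is the transform of a smooth positive density on $Y$. The product of the transforms is unchanged, and different functions $R$ give different bridges.

## VI. Concluding remarks

The density of a bridge at an intermediate time is the product of a factor coming from the past and a factor coming from the future. For Gaussian marginals, these factors have no complex zeros, and part of one can be transferred to the other. Under assumption (A), they have hypersurfaces of zeros whose directions at infinity are set by the edges of the two polytopes. When the dynamics separate these directions, the snapshot tells the two factors apart, and with them the control law.

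The results assume that the system is known and that the full state is observed. Corollary 8 gives consistency but no rate, and since (3) involves analytic continuation we expect convergence to be slow. We have not determined that rate, nor whether the polytopes must be simple. For inertial particles, it also remains open whether snapshots of the position alone can suffice.
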